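# A short proof of the validity of particle marginal Metropolis–Hastings sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short, self-contained proof of the main theorem of Andrieu, Doucet and Holenstein on particle Markov chain Monte Carlo methods. If each resampled index has the correct marginal law, the particle marginal Metropolis–Hastings update is a Metropolis–Hastings update on an extended space. Suppose also that the importance densities cover their targets and that the idealized marginal sampler is irreducible and aperiodic, with a non-zero acceptance rate. The particle sampler then converges in total variation, for any number of particles, from every parameter value at which the idealized sampler can accept a proposal. The first statement rests on the original cancellation of weights. The simplification concerns the second: we show that a function which the particle chain remembers for ever must also be remembered by the idealized chain. This needs only one-step comparisons and the completeness of $L^2$.

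*Keywords*: Markov chain Monte Carlo methods; Pseudo-marginal methods; Reversibility; Sequential Monte Carlo methods

## 1. Introduction

Particle Markov chain Monte Carlo methods place a sequential Monte Carlo (SMC) approximation inside a Metropolis–Hastings (MH) or Gibbs update, and they remain exact for a fixed number of particles. They were introduced by Andrieu, Doucet and Holenstein (2010), hereafter ADH. The results that ADH designate as their main ones are their theorem 4, on the particle marginal Metropolis–Hastings (PMMH) sampler, and its special case without a parameter, their theorem 2.

Theorem 4 has two parts. The first identifies the PMMH update as an MH update. It comes down to one telescoping product, which we reproduce and do not claim to improve. The second asserts convergence, and nearly all the length of the known proof lies there. ADH refer to Andrieu and Roberts (2009), who transfer irreducibility and aperiodicity from an auxiliary chain by an induction on the number of steps. The conclusion then comes from the convergence theorem for chains on general state spaces, which is usually proved through small sets and splitting or coupling. This route also requires a positive rejection probability at every state, a condition that ADH do not assume and that can fail.

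We replace the induction and the general convergence theorem by a single observation. A reversible kernel $T$ forgets an absolutely continuous initial law unless $T^2h=h$ for some non-constant bounded function $h$. The value of such a function after one step is determined by the current state. But an accepted PMMH move draws an entirely new set of particles, so $h$ cannot depend on the particles. It is therefore a function of the parameter, on which the PMMH and idealized kernels turn out to act identically, and this forces it to be constant.

Section 2 describes the algorithms and Section 3 states the theorem. Section 4 discusses earlier work and an extension to the particle Gibbs sampler. Complete proofs are in Appendix A. They use no result from the theory of SMC methods or of Markov chains.

## 2. Setting

All spaces are standard Borel, all functions are measurable, and densities are taken with respect to σ-finite measures. The target is $\pi(\theta,x)=\gamma(\theta,x)/Z$ on $\Theta\times\mathcal X^P$. We write $\gamma(\theta)=\int\gamma(\theta,x)\,\mathrm dx<\infty$, $\pi(\theta)=\gamma(\theta)/Z$ and $\mathcal S=\{\theta:\pi(\theta)>0\}$. The total variation norm is $\|\cdot\|$.

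### 2.1. The sequential Monte Carlo algorithm

For $\theta\in\mathcal S$ we are given importance densities $M_n(x_n|x_{1:n-1})$ and unnormalized densities $\gamma_n(x_{1:n})$, $n=1,\ldots,P$, with $\gamma_0=1$ and $\gamma_P=\gamma(\theta,\cdot)$. Their dependence on $\theta$ is suppressed. The weight functions are

$$
w_n(x_{1:n})=\frac{\gamma_n(x_{1:n})}{\gamma_{n-1}(x_{1:n-1})\,M_n(x_n|x_{1:n-1})}.
$$

At time $n$ the algorithm holds $N$ paths $X^m_{1:n}$, with normalized weights $\mathbf W_n=(W_n^1,\ldots,W_n^N)$, where $W_n^m\propto w_n(X^m_{1:n})$.

*Step 1*: draw $X_1^1,\ldots,X_1^N$ independently from $M_1$.

*Step 2*: for $n=2,\ldots,P$, draw parent indices $\mathbf A_{n-1}\sim r(\cdot|\mathbf W_{n-1})$. Independently for each $m$, obtain $X^m_{1:n}$ by extending path number $A^m_{n-1}$ with a draw from $M_n$.

*Step 3*: select an index $K$ with probabilities $\mathbf W_P$, and return the path $X^K_{1:P}$ and the estimate

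$$
\hat\gamma=\prod_{n=1}^P\frac1N\sum_{m=1}^N w_n(X^m_{1:n}).
$$

Let $u\in\mathbf X=\mathcal X^{PN}\times\{1,\ldots,N\}^{(P-1)N+1}$ list all the variables drawn. Its density is

$$
Q_\theta(u)=W_P^k\,\psi^\theta,\qquad 
\psi^\theta=\prod_{m=1}^N M_1(x_1^m)\prod_{n=2}^P\Big\{r(\mathbf a_{n-1}|\mathbf W_{n-1})\prod_{m=1}^N M_n\big(x_n^m\big|x_{1:n-1}^{a_{n-1}^m}\big)\Big\}.
$$

The selected path is written $x=x^k_{1:P}$. Its lineage $b=b_{1:P}$ is defined by $b_P=k$ and $b_{n-1}=a_{n-1}^{b_n}$.

Vanishing weights need a convention. Outside acceptance ratios, a quotient with zero denominator is 0, and $r(\cdot|\mathbf 0)=0$. A run in which all the weights vanish at some time *fails*: it returns an extra point $u=\dagger$, with $\hat\gamma=0$ and an arbitrary fixed path. For $\theta\notin\mathcal S$ every run fails and $\psi^\theta=0$. We also write $Q_\theta$ for the law of $u$ on $\mathbf X\cup\{\dagger\}$.

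### 2.2. The idealized and particle samplers

The PMMH sampler has state $s=(\theta,u)$. It starts from a given $\theta(0)$ and $u(0)\sim Q_{\theta(0)}$. It proposes $\theta'\sim q(\cdot|\theta)$ and $u'\sim Q_{\theta'}$, and accepts $s'=(\theta',u')$ with probability

$$
1\wedge\frac{\hat\gamma(s')\,q(\theta|\theta')}{\hat\gamma(s)\,q(\theta'|\theta)}. \tag{1}
$$

The idealized sampler moves on $\Theta$ and has $\gamma(\theta)$ in place of $\hat\gamma(s)$. In acceptance ratios, $0/0=0$ and $c/0=\infty$ for $c>0$. With $\lambda(\mathrm ds)=\mathrm d\theta\,Q_\theta(\mathrm du)$, the two kernels are

$$
\begin{aligned}
T(s,\mathrm ds')&=t(s,s')\,\lambda(\mathrm ds')+\rho(s)\,\delta_s(\mathrm ds'), &\quad t(s,s')&=q(\theta'|\theta)\wedge\frac{\hat\gamma(s')\,q(\theta|\theta')}{\hat\gamma(s)},\\
G(\theta,\mathrm d\theta')&=g(\theta,\theta')\,\mathrm d\theta'+R(\theta)\,\delta_\theta(\mathrm d\theta'), & g(\theta,\theta')&=q(\theta'|\theta)\wedge\frac{\gamma(\theta')\,q(\theta|\theta')}{\gamma(\theta)},
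\end{aligned}
$$

where $\rho$ and $R$ are the rejection probabilities.

## 3. Validity of the particle marginal Metropolis–Hastings sampler

The following are ADH's assumptions 2, 5 and 6.

*Assumption 1.* Under $r(\cdot|\mathbf W)$, $\Pr(A^m=j)=W^j$ for all $m$ and $j$.

*Assumption 2.* For $\theta\in\mathcal S$ and $n=1,\ldots,P$, if $\gamma_n(x_{1:n})>0$ then $\gamma_{n-1}(x_{1:n-1})\,M_n(x_n|x_{1:n-1})>0$.

*Assumption 3.* The kernel $G$ is irreducible and aperiodic, so that $\|G^i(\theta,\cdot)-\pi\|\to0$ for $\pi$-almost all $\theta$. If $\pi(\mathrm d\theta)$ is concentrated at one point $\theta$, then $q(\theta|\theta)>0$.

The last sentence is tacit in ADH and is vacuous when $\mathrm d\theta$ has no atoms. It excludes a trivial counterexample in which every proposal is rejected and the path is never updated.

The extended target of ADH, their equation (36), is

$$
\tilde\pi(\theta,u)=\frac{\pi(\theta,x)}{N^P}\,\frac{\psi^\theta}{d},\qquad d=M_1(x_1)\prod_{n=2}^P W_{n-1}^{b_{n-1}}\,M_n(x_n|x_{1:n-1}), \tag{2}
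$$

with no mass at $u=\dagger$. Let $X_{1:P}(i)$ be the selected path at iteration $i$, and let $\mathcal L$ denote the law of a random variable.

*Theorem 1.* Let assumption 1 hold and let $N\geqslant1$.

(a) We have
$$
\tilde\pi(\mathrm ds)=\hat\gamma(s)\,\lambda(\mathrm ds)/Z, \tag{3}
$$
and the PMMH update is the MH update with target $\tilde\pi$ and proposal $q(\theta'|\theta)\,Q_{\theta'}(u')$. If assumption 2 also holds, $\tilde\pi$ is a probability distribution under which $(\theta,x)$ has law $\pi$.

(b) If assumptions 2 and 3 also hold then, for every $\theta(0)$ with $R\{\theta(0)\}<1$,
$$
\|\mathcal L\{\theta(i),X_{1:P}(i)\}-\pi\|\to0\qquad\text{as }i\to\infty .
$$

This is ADH's theorem 4. Taking $\Theta$ to be one point gives their theorems 2 and 3(a) on the particle independent MH sampler. Without assumption 2, the target in part (a) is an unnormalized density, which is all that an MH update requires.

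The condition on $\theta(0)$ makes explicit a point that ADH leave open. A value with $R(\theta)=1$ is absorbing for $G$, so under assumption 3 the condition holds $\pi$-almost everywhere. It holds everywhere if $G$ is $\pi$-irreducible from every point. Where it fails, neither sampler ever moves.

The proof of part (b) uses one elementary fact about reversible kernels.

*Lemma 1.* Let $T$ be any Markov kernel that is reversible with respect to a probability distribution $\mu$. Let $\mathcal H$ be the set of bounded functions $h$ with $T^2h=h$, $\mu$-almost everywhere.

(a) If $h\in\mathcal H$ then, for $\mu$-almost all $s$, we have $h(s')=Th(s)$ for $T(s,\cdot)$-almost all $s'$.

(b) If every $h\in\mathcal H$ is $\mu$-almost everywhere constant, then $\|\nu T^i-\mu\|\to0$ for every probability distribution $\nu\ll\mu$.

For the PMMH kernel we deduce from lemma 1(a) that each $h\in\mathcal H$ is a function of $\theta$ with $Gh=Th$. Assumption 3 then supplies the hypothesis of lemma 1(b).

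## 4. Discussion and extensions

### 4.1. Connections to previous work

The cancellation behind equation (3) is ADH's equation (41). The unbiasedness of $\hat\gamma$ that it implies is in Del Moral (2004), and its use inside an MH ratio goes back to Beaumont (2003). Finke *et al.* (2026) extend the invariance results to much more general resampling schemes, but do not treat convergence.

The closest earlier argument for part (b) is theorem 1 of Andrieu and Roberts (2009). Our comparison (5) is, in substance, the one-step case of their induction. They assume that $\rho(s)>0$ for all $s$. This fails, for example, for the particle independent MH sampler on a finite space with positive weights, because every proposal is accepted from a state with the smallest $\hat\gamma$. We use instead inequality (6), which is the ordering of acceptance rates of Andrieu and Vihola (2015). Andrieu *et al.* (2022) compare the two chains quantitatively in $L^2$ through weak Poincaré inequalities.

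Lemma 1 is classical Hilbert space theory. Tsvetkov *et al.* (2013), following Stroock (2005), used this approach for MH chains with an initial density. They assume that some fixed power of the density of accepted moves is positive almost everywhere, which is stronger than assumption 3. Waiting for the first accepted move is also a known device (Tierney, 1994; Roberts and Rosenthal, 2006). Forré (2026) gives a route to the general convergence theorem (Nummelin, 1984; Meyn and Tweedie, 2009) that avoids small sets. To apply it here, one must still show that the $i$-step laws of the particle chain asymptotically dominate $\tilde\pi$.

What we have not found elsewhere is the transfer through the identity $Gh=Th$ on $\mathcal H$. It removes the comparison of multistep laws, the general convergence theorem and the condition on $\rho$ together. Like ADH's theorem 4, it gives no rate.

### 4.2. Extension to the particle Gibbs update

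Given a path $x$ and its lineage $b$, the particle Gibbs update draws $\theta\sim\pi(\cdot|x)$. It then draws the remaining particles and parent indices from the conditional SMC density $\psi^\theta/d$, and selects a new index with probabilities $\mathbf W_P$.

*Theorem 2.* Let assumptions 1 and 2 hold.

(a) The particle Gibbs update leaves $\tilde\pi$ invariant for every $N\geqslant1$.

(b) Suppose that resampling is multinomial, that $N\geqslant2$ and that the exact Gibbs sampler for $\pi(\theta,x)$ converges in total variation from $\pi$-almost all starting points. Then $\|\mathcal L\{\theta(i),X_{1:P}(i)\}-\pi\|\to0$ for $\pi$-almost all $X_{1:P}(0)$.

ADH's theorem 5(b) allows any resampling scheme satisfying assumption 1, but it is false in that generality. Draw one index with probabilities $\mathbf W$ and make it the parent of all $N$ particles. Assumption 1 holds, yet in the conditional algorithm every particle inherits $x_{1:P-1}$, which therefore never changes. A counterexample is obtained with $\Theta$ a single point, $\mathcal X=\{0,1\}$, $P=2$ and all densities uniform.

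The reversibility and the disjoint lineage that are used to prove theorem 2 are familiar. Chopin and Singh (2015), Lindsten *et al.* (2015) and Andrieu *et al.* (2018) obtain rates under bounded weights.

## Appendix A: Proofs

### A.1. Proof of lemma 1

The operator $T$ is a self-adjoint contraction on $L^2(\mu)$.

For part (a), the variance of $h$ under $T(s,\cdot)$ has $\mu$-integral $\langle h,h\rangle-\langle Th,Th\rangle=\langle h,h-T^2h\rangle=0$.

For part (b), suppose first that $\nu$ has a bounded density $f$. By reversibility, $\nu T^i$ has density $T^if$. The numbers $c_i=\|T^if\|_2^2$ decrease to a limit, so

$$
\|T^{2i}f-T^{2j}f\|_2^2=c_{2i}+c_{2j}-2c_{i+j}\to0\qquad\text{as } i,j\to\infty .
$$

Hence $T^{2i}f$ has a limit $h$ in $L^2(\mu)$. This limit is bounded, with $T^2h=h$ and $\mu(h)=1$, so $h=1$ and $\|\nu T^{2i}-\mu\|\to0$. Since $T$ contracts total variation, the conclusion extends to odd times and, by truncating the density, to every $\nu\ll\mu$.

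### A.2. Proof of theorem 1(a)

If $d=0$ then $\psi^\theta=0$, because $r(\mathbf a_{n-1}|\mathbf W_{n-1})\leqslant W_{n-1}^{b_{n-1}}$ by assumption 1. Both sides of equation (3) then vanish. If $d>0$, multiplying the weights along the selected lineage gives

$$
N^P\,\hat\gamma\,W_P^k\,d=\prod_{n=1}^P w_n(x_{1:n})\,M_n(x_n|x_{1:n-1})=\prod_{n=1}^P\frac{\gamma_n(x_{1:n})}{\gamma_{n-1}(x_{1:n-1})}=\gamma(\theta,x).
$$

Substitution in equation (2) proves equation (3). With respect to $\lambda$, the target thus has density $\hat\gamma/Z$ and the proposal has density $q(\theta'|\theta)$. So expression (1) is the MH acceptance probability.

Now let assumption 2 hold, and fix $\theta\in\mathcal S$, a lineage $b$ and a path $x$ with $\gamma(\theta,x)>0$. Applying the assumption for $n=P,\ldots,1$ shows that $d>0$, whatever the other particles are. The quotient $\psi^\theta/d$ consists of the factors $M_n$ for the particles off the lineage and the factors $r(\mathbf a_{n-1}|\mathbf W_{n-1})/W_{n-1}^{b_{n-1}}$. By assumption 1, each of the latter is the law of $\mathbf A_{n-1}$ given $A_{n-1}^{b_n}=b_{n-1}$.

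Integrating out these variables from time $P$ downwards therefore gives 1, and $(\theta,x,b)$ has marginal density $\pi(\theta,x)/N^P$. Summing over $b$ completes the proof. Integrating over $x$ as well shows that

$$
\int\hat\gamma(\theta,u)\,Q_\theta(\mathrm du)=\gamma(\theta), \tag{4}
$$

which also holds trivially for $\theta\notin\mathcal S$.

### A.3. Proof of theorem 1(b)

The functions $\hat\gamma(s)\,t(s,s')$ and $\gamma(\theta)\,g(\theta,\theta')$ are symmetric, so $T$ and $G$ are reversible with respect to $\tilde\pi$ and $\pi$. By equations (3) and (4), the law of $u$ given $\theta\in\mathcal S$ is $\tilde\pi_\theta=\hat\gamma\,Q_\theta/\gamma(\theta)$.

*Two comparisons.* First, for every $s=(\theta,u)$,

$$
t(s,s')\,\lambda(\mathrm ds')\quad\text{and}\quad g(\theta,\theta')\,\mathrm d\theta'\,\tilde\pi_{\theta'}(\mathrm du')\quad\text{have the same null sets.} \tag{5}
$$

Indeed, both have $\lambda$-densities that are positive exactly when $q(\theta'|\theta)\,q(\theta|\theta')\,\hat\gamma(s')>0$.

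Second, integrate $\hat\gamma(s)\,t(s,s')=\hat\gamma(s)\,q(\theta'|\theta)\wedge\hat\gamma(s')\,q(\theta|\theta')$ against $Q_\theta(\mathrm du)\,Q_{\theta'}(\mathrm du')$. The mean of a minimum is at most the minimum of the means, so by equation (4) the result is at most $\gamma(\theta)\,g(\theta,\theta')$. Integrating over $\theta'$ gives

$$
\int\rho(\theta,u)\,\tilde\pi_\theta(\mathrm du)\geqslant R(\theta),\qquad\theta\in\mathcal S. \tag{6}
$$

*Every $h\in\mathcal H$ is constant.* Take $\mu=\tilde\pi$ in lemma 1. All equalities in this step hold almost everywhere, and by invariance we may modify functions on null sets. Lemma 1(a) and comparison (5) give

$$
\iint h(\theta',u')\,\tilde\pi_{\theta'}(\mathrm du')\,g(\theta,\theta')\,\mathrm d\theta'=\{1-R(\theta)\}\,Th(\theta,u). \tag{7}
$$

The left-hand side does not involve $u$, and $R<1$ almost everywhere. Hence $Th$ is a function of $\theta$ alone. The same is true of $h=T(Th)$, since $Th\in\mathcal H$.

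If $R(\theta)>0$, inequality (6) shows that $T(s,\cdot)$ has an atom at $s=(\theta,u)$ for a set of $u$ of positive $\tilde\pi_\theta$-probability. Lemma 1(a) then gives $h(\theta)=Th(\theta)$. Thus $R(\theta)\,h(\theta)=R(\theta)\,Th(\theta)$ in all cases, and adding this to equation (7) yields

$$
Gh=Th .
$$

Applying this identity also to $Th$ gives $G^2h=T^2h=h$. By assumption 3, $h=G^{2i}h\to\pi(h)$, so $h$ is constant.

*Starting points.* Let $s=(\theta,u)$ with $R(\theta)<1$. By comparison (5), $\rho(s)<1$ and

$$
T(s,\cdot)=\rho(s)\,\delta_s+\{1-\rho(s)\}\,\nu
$$

for a probability distribution $\nu\ll\tilde\pi$. Lemma 1(b) applies to $\nu$, so $D=\limsup_i\|T^i(s,\cdot)-\tilde\pi\|$ satisfies $D\leqslant\rho(s)D$. Hence $D=0$. Average over $u\sim Q_{\theta(0)}$ by bounded convergence and take the marginal of $(\theta,x)$. This proves the theorem.

*Remark.* No convergence theorem is hidden in assumption 3, because the constancy of $h$ also follows directly from irreducibility and aperiodicity. Let $G^2h=h$, $E=\{h>c\}$ and $F=\{Gh>c\}$. Lemma 1(a), applied to the kernel $G$ and the functions $h$ and $Gh$, shows that one stationary step exchanges the indicators of $E$ and $F$. Up to null sets, $E\cap F$ is therefore invariant, and $E\setminus F$ and $F\setminus E$ form a cycle of period 2. Irreducibility gives $\pi(E\cap F)\in\{0,1\}$ and aperiodicity gives $\pi(E\setminus F)=0$. Thus $\pi(h>c)\in\{0,1\}$ for every $c$.

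### A.4. Proof of theorem 2

By Section A.2, the first two draws sample all the other variables from their conditional law under $\tilde\pi$ given $(x,b)$. By equation (3), the last draw samples $K$ from its full conditional. This proves part (a).

Under multinomial resampling the law of the new path does not depend on $b$, so the paths form a Markov chain. In this section $T$ denotes its kernel, $\mu(\mathrm dx)$ the marginal of $\pi$, and $G(x,\mathrm dx')=\int\pi(\mathrm d\theta|x)\,\pi(\mathrm dx'|\theta)$ the exact Gibbs kernel. At stationarity the old and new indices are independent and identically distributed given $\theta$ and the particle system. Hence $T$ is reversible with respect to $\mu$.

Let $J(x,\cdot)\leqslant T(x,\cdot)$ be the contribution of the new lineages $b'$ with $b'_n\neq b_n$ for all $n$. These exist because $N\geqslant2$. Given $\theta$, each contributes the density

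$$
\prod_{n=1}^P M_n(x'_n|x'_{1:n-1})\;\mathbb E\Big(\prod_{n=1}^P W_n^{b'_n}\Big),
$$

where the expectation is over the particles outside the two lineages. By assumption 2, this is positive exactly when $\gamma(\theta,x')>0$. So $J(x,\cdot)$ and $G(x,\cdot)$ have the same null sets, and both are absolutely continuous with respect to $\mu$.

For $h\in\mathcal H$, lemma 1(a) now gives $Gh=Th$. As before, $G^2h=h$ and $h$ is constant. Lemma 1(b) then shows that $D(x)=\lim_i\|T^i(x,\cdot)-\mu\|$ satisfies $D\leqslant TD-JD$. Integrating against $\mu$ gives $JD=0$ almost everywhere, and hence $\mu(D)=\mu(GD)=0$.

Finally, $(\theta(i),X_{1:P}(i))$ is generated from $X_{1:P}(i-1)$ by a kernel that maps $\mu$ to $\pi$. This proves part (b).
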